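# Resolving for the Optimal Face: Tight Sample Complexity of Approximate Linear Programming under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov decision processes (MDPs) with an arbitrary state space, a generative model, and linear features that approximate only the optimal value function. Bellman constraints are sampled from a distribution that covers one optimal policy, with concentrability coefficient $C$. We give a polynomial-time resolving algorithm that returns an $\epsilon$-optimal policy with high probability after $\widetilde O(C/(\epsilon\Delta^2))$ queries. Here $\Delta$ is a quantile of the action gap along the optimal trajectory, and we suppress factors polynomial in the dimension, horizon, weight norm and number of actions. The algorithm needs no nondegeneracy, Bellman completeness or density-ratio model, and it can adapt to an unknown $\Delta$. We prove a matching lower bound in $(C,\epsilon,\Delta)$ for every $C\ge2$, against planners that may query any state. Without a gap, the optimal value can still be estimated efficiently, but finding a good policy takes exponentially many queries, even when constraints are sampled from the optimal policy's own occupancy measure.

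## 1. Introduction

Approximate linear programming (ALP) handles a large MDP by restricting the value function to the span of $d$ features. The resulting linear program (LP) still has one constraint per state-action pair, so the constraints are sampled. The classical analysis of de Farias and Van Roy (2004) samples them according to the states visited by an optimal policy, and bounds the error of the resulting value function.

Jiang, Ye and Zong (2025) ask whether favorable instances can be solved from $\widetilde O(1/\epsilon)$ simulated transitions, instead of the usual $1/\epsilon^2$. They obtain this rate for the expectation of the output weights by repeatedly resolving a reduced system. A decision maker, however, must act on the output of a single run. We determine when the policy from a single run attains the $1/\epsilon$ rate, and which instance parameter governs it.

### 1.1. Main Results and Contributions

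Let $H$ be the effective horizon, $A$ the number of actions, and $B$ a bound on the weight norm.

**A $1/\epsilon$ guarantee for the returned policy.** Our algorithm finds an $\epsilon$-optimal policy using
$$\widetilde O\left(\frac{d^3B^2H^2(CH+A)}{\epsilon\Delta^2}\right)$$
queries (Theorem 2). Both coverage and the gap are needed only along one optimal policy, and the gap may fail on a set of small occupancy. Approximation error up to order $\Delta/(dH)$ causes no loss of accuracy.

**Learning the optimal face.** We identify the constraints that bind on the whole optimal face of the LP. The algorithm simulates its current policy until it reaches a state where no action can be certified. It then resolves the LP with state-relevance weights placed on such states. Each phase halves a bound on the probability of reaching them.

**A matching lower bound.** For $C\ge2$, every planner needs $\Omega(C/(\epsilon\Delta^2))$ queries on instances where $d,A,B,H$ are polylogarithmic in this quantity (Theorem 3). So the cost of finding rare constraints and the cost of estimating them must multiply, however adaptively the simulator is used. Removing either the gap or the coverage makes the problem exponentially hard. Under a margin condition with exponent $a$, the exact rate is $\epsilon^{-1-2/a}$.

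**Comparison to Jiang, Ye and Zong (2025).** Their guarantee assumes a nondegenerate LP with a unique optimal basis, and depends on a separation between its basic solutions. Their policy corollary concerns the mean iterate and uses the true kernel, the full ALP, exact realizability and coverage of the induced policy. Under exact realizability, the full ALP has a binding constraint at every state, so it is degenerate once there are more states than features. Our result covers this regime. Their LP-level guarantee, unlike ours, requires neither an accurate approximation nor coverage.

### 1.2. Related Works

**Learning under single-policy coverage.** With offline data and general function classes, Zhan et al. (2022), Chen and Jiang (2022) and Ozdaglar et al. (2023) avoid Bellman completeness by also modeling a density ratio. The last two use an action gap and obtain rates of order $1/(\epsilon^2\Delta^2)$. Chen and Jiang also show that estimating the optimal value needs no gap. Liu, Snyder and Wei (2026) adapt to an unknown gap, under density-ratio realizability, completeness or a Bellman-rank condition.

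Liu et al. also prove an offline $\Omega(1/(\epsilon\Delta^2))$ lower bound, in which a slightly suboptimal action leads outside the data. We use this mechanism. Their instance becomes easy once a simulator can query the missing actions, so our lower bound needs a different construction.

**Planning with a simulator.** Linear realizability of the optimal value function gives polynomial query complexity when $A$ is fixed (Weisz et al. 2021), but not in general (Weisz, Szepesvári and György 2022). In finite horizon, a gap at every state permits layer-by-layer methods (Du et al. 2020; Mhammedi, Foster and Rakhlin 2024). Theorem 3 shows that a gap alone does not suffice under discounting.

Xi and Xie (2026) use the same data access as we do. They obtain a $1/\epsilon^2$ rate by eliminating members of a finite class that contains $Q^*$, assuming coverage of all policies. To our knowledge, no earlier polynomial-time guarantee holds under our assumptions.

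**Sources of our techniques.** Recovering the constraints that bind on an optimal face is a classical topic in interior-point methods (Mehrotra and Ye 1993). Stopping a rollout at an unknown state goes back to Kearns and Singh (2002). For other ways of choosing state-relevance weights, see de Farias and Van Roy (2003) and Li et al. (2026). Algorithm 1 divides samples across scales in the manner of Levin (1987), an idea that Xi and Xie (2026) apply to Bellman residuals. Our lower bound adapts the quadratic bit-flipping construction of Weisz, Szepesvári and György (2022) to discounting, and hides types in a large state set as in Foster et al. (2022).

## 2. Preliminaries

The MDP has a measurable state space $\mathcal S$, action sets of size at most $A$, known costs $c(s,a)\in[0,1]$, an unknown kernel $P$, and initial distribution $\nu$. The discount factor is $\gamma$, and $H=1/(1-\gamma)$. We write $V^\pi(\nu)$ for the expected discounted cost of $\pi$, and $V^*,Q^*$ for the optimal value functions. The notation $\widetilde O$ hides polylogarithmic factors in all parameters.

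Fix a deterministic optimal policy $\pi^*$, with occupancy measure
$$\mu^*=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^{\pi^*}_\nu\big((s_t,a_t)\in\cdot\big).$$
Define
$$\operatorname{adv}(s,a)=Q^*(s,a)-V^*(s),\qquad \operatorname{gap}(s)=\min_{a\ne\pi^*(s)}\operatorname{adv}(s,a),\qquad \zeta(\Delta)=\mu^*\{\operatorname{gap}(s)<\Delta\}.$$
The gap is zero at a tie and infinite at a state with one action.

**Assumption 1 (Generative model).** We can sample from $P(\cdot\mid s,a)$ for any $(s,a)$, from $\nu$, and from a distribution $\mu$ on state-action pairs. Each sample counts as one query. We have no other access to $\mu$.

**Assumption 2 (Function approximation).** We know features $\phi:\mathcal S\to[-1,1]^d$ and a bound $B\ge1$. With $V_w=\phi^\top w$, some $w^*$ satisfies $\|w^*\|_1\le B$ and $\|V_{w^*}-V^*\|_\infty\le\xi$.

**Assumption 3 (Single-policy coverage).** We know $C\ge1$ such that $\mu^*\le C\mu$.

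The features describe states only and $P$ is unknown. As usual in this setting, a policy may therefore query the model when choosing an action. We count these queries too.

### 2.1. Bellman Slacks and Their Estimates

The ALP maximizes $\mathbb E_\nu V_w$ subject to nonnegativity of the slacks
$$\ell_w(s,a)=c(s,a)+\gamma\,\mathbb E[V_w(s')\mid s,a]-V_w(s).$$
Assumption 2 and a telescoping sum give
$$|\ell_{w^*}-\operatorname{adv}|\le2\xi,\qquad V^*(\nu)-\mathbb E_\nu V_w=H\,\mathbb E_{\mu^*}\ell_w. \tag{1}$$

A *$(\theta,\delta)$-estimate* $\hat\ell_w(s,a)$ replaces the expectation by an average over $\lceil2B^2\theta^{-2}\log(2d/\delta)\rceil$ fresh transitions. We call it *accurate* if $|\hat\ell_w(s,a)-\ell_w(s,a)|\le\theta$ for all $\|w\|_1\le B$. By Hoeffding's inequality in each coordinate, it is accurate with probability at least $1-\delta$.

### 2.2. Optimal Basis and Optimal Face

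For intuition, take a finite MDP with $\xi=0$ and impose the exact constraints on the support of $\mu$. By (1), $w^*$ is optimal, and every optimal solution has zero slack on the support of $\mu^*$. Every suboptimal action has positive slack at $w^*$. Thus an action whose constraint binds on the whole optimal face is optimal, and $\pi^*$ has this property wherever it goes.

A basic solution can lose this information. Suppose that $s_0$ has two free actions, leading to absorbing states $s_1$ and $s_2$ with costs $0$ and $1$. Use tabular features and omit the constraint at $s_2$, which $\pi^*$ never visits. The optimal face is $\{V(s_0)=V(s_1)=0,\ V(s_2)\ge0\}$. At its only vertex, the two actions are tied.

## 3. Constraint Sampling and Action Certification

### 3.1. Sampling Constraints at Several Accuracies

Large constraint violations matter even when they are rare, but few transitions are needed to detect them. We therefore estimate many constraints coarsely and fewer constraints accurately.

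We use the $\epsilon$-net theorem (Haussler and Welzl 1987; Blumer et al. 1989) in the following form. There is an absolute constant $c_0$ such that, for a class of sets of VC dimension at most $v$, a sample of size $c_0q^{-1}(v\log(2/q)+\log(2/\delta))$ meets every member of measure greater than $q$, with probability at least $1-\delta$.

> **Algorithm 1: Multilevel constraint sampling**
>
> **Input:** $\eta,\alpha\in(0,1]$ and $\delta\in(0,1)$.
>
> 1. Set $F=\{w:\|w\|_1\le B\}$ and $J=\lceil\log_2(2B/\eta)\rceil$.
> 2. For $j=0,\dots,J-1$:
>    - Set $\theta_j=2^j\eta$ and $q_j=\alpha2^{-j}/(3J)$.
>    - Draw $m_j=\lceil c_0q_j^{-1}((d+1)\log(2/q_j)+\log(4J/\delta))\rceil$ pairs from $\mu$.
>    - At each pair, form a $(\theta_j,\delta/(2Jm_j))$-estimate and add the constraint $\hat\ell_w(s,a)\ge-2\theta_j$ to $F$.
>
> **Output:** $F$.

Write $h_w=(-\ell_w-3\eta)_+$ for the violation in excess of $3\eta$.

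**Lemma 1.** *Suppose $2\xi\le\eta$. Algorithm 1 uses $\widetilde O(dB^2/(\alpha\eta^2))$ queries. With probability at least $1-\delta$, we have $w^*\in F$ and $\mathbb E_\mu h_w\le\alpha\eta$ for all $w\in F$.*

This already determines the optimal value, with no gap condition.

**Theorem 1.** *Under Assumptions 1–3, let $\epsilon\in(0,1]$ and $\xi\le\epsilon/(16H)$. One LP built from $\widetilde O(dB^2CH^2/\epsilon^2)$ queries has optimal value within $\epsilon$ of $V^*(\nu)$, with probability at least $1-\delta$.*

Both results are proved in Appendix A.

### 3.2. Certifying an Action

Fix $\tau=\Delta/6$ and a failure level $\kappa$. The *test* at a state $s$ forms a $(\tau,\kappa/A)$-estimate for every action. An action $a$ *passes for $F$* if
$$\max_{w\in F}\hat\ell_w(s,a)\le3\tau.$$
The policy $\pi_F$ runs a fresh test and plays the first passing action, or an arbitrary action if none passes. Define
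$$u_w(s)=\ell_w(s,\pi^*(s))-\ell_{w^*}(s,\pi^*(s)).$$

**Lemma 2.** *Suppose that $w^*\in F$, $2\xi\le\tau$, and the estimates at $s$ are accurate. If $\operatorname{gap}(s)\ge\Delta$, then no action other than $\pi^*(s)$ passes. If $\max_{w\in F}u_w(s)\le\tau$, then $\pi^*(s)$ passes.*

Indeed, by (1), a passing action has advantage at most $4\tau+2\xi<\Delta$. For the second claim, $\hat\ell_w(s,\pi^*(s))\le u_w(s)+2\xi+\tau\le3\tau$.

## 4. The Resolving Algorithm

A *rollout for $F$* starts from $\nu$ and runs the test at each state. If no action passes, it stops and returns that state. Otherwise it plays the first passing action. It then continues with probability $\gamma$, and ends without returning anything with probability $1-\gamma$.

The *width* of a state over $F$ is
$$\operatorname{wid}_F(s)=\max_{w\in F}V_w(s)-\min_{w\in F}V_w(s).$$
Let $X_F(s)$ be the smallest number in $\{\tau,2\tau,4\tau,\dots\}$ that is at least this width. The algorithm uses the parameters
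$$\tau=\frac\Delta6,\qquad \beta=\frac1{120d},\qquad \eta=\frac{\beta\tau}{5H},\qquad \alpha=\frac{\epsilon}{2HC},\qquad \kappa=\frac{\beta\epsilon}{16H^2},$$
$$K=\left\lceil\log_2\frac{2H}\epsilon\right\rceil,\qquad R=\left\lceil\log_2\frac{2B}\tau\right\rceil,\qquad n_k=\left\lceil\frac{80\cdot2^k}{\beta^2}\Big(d\log5+\log\frac{4K(2R+1)}\delta\Big)\right\rceil .$$

> **Algorithm 2: Resolving with adaptive state-relevance weights**
>
> **Input:** $\epsilon,\Delta\in(0,1]$ and $\delta\in(0,1)$.
>
> 1. Obtain $F_0$ from Algorithm 1 with input $(\eta,\alpha,\delta/4)$. If $F_0$ is empty, output any policy.
> 2. For $k=0,\dots,K-1$:
>    - Set $p=2^{-k}$ and $F_{k,0}=F_k$.
>    - For $j=0,\dots,2R$:
>      - Run $n_k$ fresh rollouts for $F_k$, and set $\displaystyle \hat L(w)=\frac1{n_k}\sum_{s\text{ returned}}\frac{V_w(s)}{X_{F_{k,j}}(s)}$.
>      - Solve the LP $\hat L_{\max}=\max_{w\in F_{k,j}}\hat L(w)$.
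>      - Let $b$ be the largest integer multiple of $\beta p$ with $b\le\hat L_{\max}-2\beta p$.
>      - Set $F_{k,j+1}=\{w\in F_{k,j}:\hat L(w)\ge b\}$.
>    - Set $F_{k+1}=F_{k,2R+1}$.
>
> **Output:** $F_K$ and the policy $\pi_{F_K}$.

At states reached by $\pi^*$, a feasible $V_w$ can exceed $V^*$ only slightly on average. Keeping the near-maximizers of $\hat L$ therefore keeps $w^*$ and determines the values at most returned states. A telescoping sum then certifies the entire remaining optimal trajectory from most of these states. This avoids an induction over time and the error amplification that comes with it.

Dividing by $X_F$ makes the number of rollouts depend only logarithmically on $\Delta$. It also limits the influence of rollouts that leave the covered region through a state with a small gap.

## 5. Instance-dependent Sample Complexity

### 5.1. Upper Bounds

Let $\Gamma=d^3B^2H^2(CH+A)$.

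**Theorem 2.** *Under Assumptions 1–3, suppose that $\epsilon,\Delta\in(0,1]$ satisfy*
$$\zeta(\Delta)\le\frac{\epsilon}{1920\,dH^2},\qquad \xi\le\frac{\Delta}{7200\,dH}. \tag{2}$$
*With probability at least $1-\delta$, Algorithm 2 uses $\widetilde O(\Gamma/(\epsilon\Delta^2))$ queries and returns a policy with*
$$V^{\pi_{F_K}}(\nu)-V^*(\nu)\le\epsilon .$$
*Each decision of this policy uses $\widetilde O(AB^2/\Delta^2)$ queries. The algorithm solves polynomially many LPs of polynomial size, and runs in polynomial time on finite-precision data.*

The proof is in Appendix B. The next two corollaries, proved in Appendix C, assume $\xi=0$. The first removes the need to know the gap.

**Corollary 1.** *There is an algorithm that takes an integer $N\ge1$, but neither $\epsilon$ nor $\Delta$, and has the following guarantee with probability at least $1-\delta$. It uses $\widetilde O(\Gamma N)$ queries, and its policy uses $\widetilde O(AB^2N)$ queries per decision. The policy is $3\epsilon$-optimal for every $\epsilon\le1/4$ for which some $\Delta\in(0,1]$ satisfies (2) and $N\ge1/(\epsilon\Delta^2)$.*

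If $\mu$ covers all actions at the states visited by $\pi^*$, a single weight vector suffices.

**Corollary 2.** *Suppose (2) holds and $\mathbb E_{\mu^*}\sum_af(s,a)\le C\,\mathbb E_\mu f$ for all $f\ge0$. Run Algorithm 2 with $\Delta/(4d)$ in place of $\Delta$. Polynomially many further LPs give a point $\bar w\in F_K$ whose greedy policy is $\epsilon$-optimal, with probability at least $1-\delta$. The greedy step may use either the true kernel or the estimates from the test.*

### 5.2. A Matching Lower Bound

A *planner with budget $N$* may query the model adaptively at arbitrary pairs, both before and during the episode. It makes at most $N$ queries in total up to its $H$-th decision. Its computation is unrestricted. Its *loss* is its expected discounted cost minus $V^*(\nu)$.

**Theorem 3.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $C\ge1$, $\epsilon\in(0,1]$ and $\Delta\in[0,1]$. There is a family of finite MDPs with common states, actions, costs, features and initial state, such that:*

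1. *Assumptions 1–3 hold with $\xi=0$, $d\le2n^2$, $A\le n+2$, $H=800n^3$ and $B=dH$. If $C=1$, then $\mu=\mu^*$.*
2. *We have $\zeta(\Delta)=0$, and $\zeta(u)\le\epsilon$ for all finite $u$. Every suboptimal action at every state has advantage at least $\Delta$.*
3. *Every planner with budget*
$$N\le\min\left\{\frac{1+(C-1)/\epsilon}{\Delta^2},\ e^{n/48}\right\}$$
*has loss greater than $\epsilon$ on some member of the family. The first term is read as $+\infty$ when $\Delta=0$.*

The proof is in Appendix D. Taking $C=1$ and $\Delta=0$ shows that sampling from the optimal occupancy measure itself does not give a good policy in fewer than $e^{\Omega(\sqrt d)}$ queries, although Theorem 1 still applies. Taking $\Delta=1$ and $C=e^n$ gives the same bound with a constant gap and no useful coverage.

**Corollary 3.** *Let $C\ge2$ and $\xi=0$. Consider the smallest budget that guarantees loss at most $\epsilon$.*

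1. *Over instances with $\zeta(\Delta)=0$, where $\Delta\in(0,1]$, it is $\widetilde\Theta(C/(\epsilon\Delta^2))$.*
2. *Over instances with $\zeta(u)\le u^a$ for all $u\in(0,1]$, where $a>0$ is fixed, it is $\widetilde\Theta(C\epsilon^{-1-2/a})$.*

*In each case $d,A,B,H$ are as in Theorem 3, with $n\ge n_0$ a sufficiently large constant multiple of the logarithm of the stated rate.*

For the upper bounds, run Algorithm 2 with accuracy $\epsilon/2$ and $\delta=\epsilon/(2H)$, and stop it if it exceeds its query bound. In case 2, use $\Delta=(\epsilon/(3840dH^2))^{1/a}$. For the lower bounds, apply Theorem 3, with $\Delta=\epsilon^{1/a}$ in case 2.

## 6. Concluding Remarks

Under single-policy coverage, the cost of finding a policy by ALP is governed by the distribution of the action gap along the optimal trajectory. A $1/\epsilon$ rate holds when that gap is bounded away from zero, and no finite margin exponent guarantees it. Our bounds are tight in $C$, $\epsilon$ and $\Delta$ for $C\ge2$. We do not claim optimal dependence on $d,A,B,H$, and the bounds do not match at $C=1$. An analogous result for linear $Q^*$, where the policy would need no simulator at run time, remains open.

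## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** With probability at least $1-\delta/2$, all estimates are accurate. On this event, (1) gives $\hat\ell_{w^*}\ge-2\xi-\theta_j\ge-2\theta_j$ at level $j$, so $w^*\in F$. Also, every $w\in F$ satisfies $\ell_w\ge-3\theta_j$ at all pairs drawn at level $j$.

The sets $\{(s,a):\ell_w(s,a)<-3\theta_j\}$ are preimages of homogeneous halfspaces in $\mathbb R^{d+1}$ under a fixed map. They therefore have VC dimension at most $d+1$. Outside a further event of probability $\delta/2$, the $\epsilon$-net theorem gives
$$\mu\{\ell_w<-3\theta_j\}\le q_j\qquad\text{for all }w\in F\text{ and }j<J.$$
Since $-\ell_w\le2B\le2^J\eta$,
$$\mathbb E_\mu h_w=\int_{3\eta}^\infty\mu\{-\ell_w>u\}\,du\le\sum_{j<J}3\theta_jq_j=\alpha\eta .$$

Level $j$ draws $\widetilde O(d2^j/\alpha)$ pairs. Since $\theta_j\le2B$, each pair costs $\widetilde O(B^2/(4^j\eta^2))$ queries. Summing over $j$ gives the query bound. ∎

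**Proof of Theorem 1.** Run Algorithm 1 with input $(\epsilon/(8H),1/C,\delta/2)$. By (1) and Lemma 1, every $w\in F$ satisfies
$$\mathbb E_\nu V_w\le V^*(\nu)+H(3\eta+C\alpha\eta)=V^*(\nu)+\epsilon/2.$$
Also $w^*\in F$ and $\mathbb E_\nu V_{w^*}\ge V^*(\nu)-\xi$. Using $\widetilde O(B^2/\epsilon^2)$ samples from $\nu$, we estimate $\mathbb E_\nu V_w$ within $\epsilon/2$ for all $\|w\|_1\le B$, with probability at least $1-\delta/2$. Maximizing this estimate over $F$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

Condition (2) says that $\zeta(\Delta)\le\kappa$ and $2\xi\le\eta$. We condition on the event of Lemma 1 for $F_0$.

We use the following consequence of barycentric spanners (Awerbuch and Kleinberg 2008).

**Lemma 3.** *Let $D\subset\mathbb R^d$ be compact and nonempty, let $f_v(s)$ be linear in $v$, and let $m$ be a measure. Then*
$$\int\sup_{v\in D}|f_v|\,dm\le d\,\sup_{v\in D}\int|f_v|\,dm.$$

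**Proof.** Choose a basis $v_1,\dots,v_r\in D$ of the span of $D$ with the largest absolute determinant. By Cramer's rule, every $v\in D$ has coefficients in $[-1,1]$ in this basis. Hence $\sup_{v\in D}|f_v|\le\sum_i|f_{v_i}|$, and we integrate. ∎

### B.1. A Reference Trajectory

Let $s_0,\dots,s_T$ follow $\pi^*$ from $\nu$, where the lifetime $T$ is independent and $\mathbb P(T\ge t)=\gamma^t$. Attach fresh test estimates to each time step. This trajectory is independent of the algorithm's data.

Call it *regular* if all its estimates are accurate and all its states have gap at least $\Delta$. A union bound gives
$$\mathbb P(\text{not regular})\le H(\zeta(\Delta)+\kappa)\le\frac{\beta\epsilon}{8H}. \tag{3}$$

For a polytope $F$, let $\sigma_F$ be the first $t\le T$ at which $\pi^*(s_t)$ does not pass for $F$, with $\sigma_F=\infty$ if there is none. Define the measure
$$\rho_F(\cdot)=\mathbb P(\sigma_F<\infty,\ s_{\sigma_F}\in\cdot),$$
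and write $|\rho_F|$ for its mass.

Suppose $w^*\in F$. Couple a rollout for $F$ to the reference trajectory, using the same randomness until their actions differ. By Lemma 2, on a regular trajectory the rollout returns $s_{\sigma_F}$ if $\sigma_F<\infty$, and returns nothing otherwise.

We prove by induction that, with high probability,
$$w^*\in F_k\qquad\text{and}\qquad|\rho_{F_k}|\le2^{-k}. \tag{4}$$
This holds for $k=0$. Assume it for some $k<K$, and write $p=2^{-k}$, $\rho=\rho_{F_k}$ and $\sigma=\sigma_{F_k}$. Since $p\ge\epsilon/(2H)$, the probability in (3) is at most $\beta p/4$, and $C\alpha\le p$.

Let $P^*$ be the kernel of $\pi^*$, let $\mathcal G=\sum_{t\ge0}(\gamma P^*)^t$, and let $e_w=V_w-V_{w^*}$. Since $u_w=\gamma P^*e_w-e_w$, we have
$$e_w=-\mathcal Gu_w. \tag{5}$$

The negative part of $u_w$ satisfies $(u_w)_-(s)\le4\eta+h_w(s,\pi^*(s))$. The Markov property at $\sigma$ and Lemma 1 therefore give, for every $w\in F_0$,
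$$\int\mathcal G(u_w)_-\,d\rho=\mathbb E\sum_{t=\sigma}^T(u_w)_-(s_t)\le4\eta Hp+H\,\mathbb E_{\mu^*}h_w\le5H\eta p=\beta\tau p. \tag{6}$$

### B.2. One Resolving Step

Suppose $w^*\in F_{k,j}$, and condition on the algorithm's past. Write $X_j=X_{F_{k,j}}$ and $\Lambda(w)=\int(e_w/X_j)\,d\rho$. We claim that, except with probability $\delta/(2K(2R+1))$,
$$|\hat L(w)-\hat L(w^*)-\Lambda(w)|\le\beta p\qquad\text{for all }w\in F_{k,j}. \tag{7}$$

Let $D=F_{k,j}-F_{k,j}$. For $v\in D$, the quantity $\hat L(v)$ is an average of $n_k$ independent terms in $[-1,1]$. By the coupling, each term is nonzero with probability at most $p+\beta p/4\le2p$. Bernstein's inequality gives
$$\mathbb P\big(|\hat L(v)-\mathbb E\hat L(v)|>\beta p/4\big)\le2\exp(-n_k\beta^2p/80).$$

The set $D$ is the unit ball of a norm on its span, so it has a $1/2$-net of size at most $5^d$ in that norm. The supremum of a linear functional over $D$ is at most twice its largest absolute value on the net. Hence $|\hat L-\mathbb E\hat L|\le\beta p/2$ on $D$, with the claimed probability.

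The coupling also shows that $\mathbb E\hat L(v)$ differs from $\int(V_v/X_j)\,d\rho$ by at most $2\cdot\beta p/4$. Taking $v=w-w^*$ proves (7).

By (5), (6) and $X_j\ge\tau$,
$$\int\frac{(e_w)_+}{X_j}\,d\rho\le\beta p. \tag{8}$$
Together with (7), this gives $\hat L_{\max}\le\hat L(w^*)+2\beta p$. Thus $w^*\in F_{k,j+1}$.

Every $w\in F_{k,j+1}$ satisfies $\hat L(w)\ge\hat L(w^*)-3\beta p$, so $\Lambda(w)\ge-4\beta p$. Using $|e_w|=2(e_w)_+-e_w$ and (8), we obtain
$$\int\frac{|e_w|}{X_j}\,d\rho\le6\beta p\qquad\text{for all }w\in F_{k,j+1}. \tag{9}$$

### B.3. One Phase

Assume that (7) holds at every step of phase $k$. Lemma 3 and (9) give
$$\int\frac{\operatorname{wid}_{F_{k,j+1}}}{X_j}\,d\rho\le12d\beta p.$$
Call step $j$ *slow at $s$* if $\operatorname{wid}_{F_{k,j+1}}(s)>X_j(s)/2$. By Markov's inequality, each step is slow on a set of $\rho$-mass at most $24d\beta p$. The states with more than $R$ slow steps among $j=0,\dots,2R-1$ therefore have mass at most $48d\beta p$.

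The sequence $X_j(s)$ is nonincreasing and starts at no more than $2^R\tau$. A step that is not slow gives $X_{j+1}(s)\le\max\{\tau,X_j(s)/2\}$. Consequently, the set $Z=\{s:X_{2R}(s)=\tau\}$ satisfies
$$\rho(Z^c)\le48d\beta p. \tag{10}$$

Now apply (9) with $j=2R$. For $w\in F_{k+1}$, it gives $\int_Z|e_w|\,d\rho\le6\beta\tau p$. By (5) and (6),
$$\int_Z\mathcal G|u_w|\,d\rho=-\int_Ze_w\,d\rho+2\int_Z\mathcal G(u_w)_-\,d\rho\le8\beta\tau p .$$

The function $u_w$ is linear in $w-w^*$. Let $\bar u=\max_{w\in F_{k+1}}|u_w|$. Apply Lemma 3 to the measure $f\mapsto\int_Z\mathcal Gf\,d\rho$, and then Markov's inequality. This gives
$$\int_Z\mathcal G\mathbf 1\{\bar u>\tau\}\,d\rho\le8d\beta p. \tag{11}$$

Suppose that $\sigma_{F_{k+1}}=t<\infty$. Since $F_{k+1}\subseteq F_k$, we have $\sigma\le t$. On a regular trajectory, Lemma 2 also gives $\bar u(s_t)>\tau$. So at least one of the following holds:

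- the trajectory is not regular;
- $s_\sigma\notin Z$;
- $s_\sigma\in Z$, and the trajectory visits $\{\bar u>\tau\}$ at or after time $\sigma$.

By (3), (10) and (11),
$$|\rho_{F_{k+1}}|\le\beta p/4+56d\beta p\le p/2 .$$
This completes the induction (4).

### B.4. Policy Loss and Query Count

The discounted cost of a policy equals its expected total cost up to the lifetime $T$. On a regular trajectory with $\sigma_{F_K}=\infty$, the policy $\pi_{F_K}$ agrees with $\pi^*$ throughout. It therefore deviates with probability at most
$$\frac{\epsilon}{2H}+\frac{\beta\epsilon}{8H}\le\frac\epsilon H. \tag{12}$$
The expected cost from the first deviation onward is at most $H$. Hence the loss is at most $\epsilon$.

Algorithm 1 uses $\widetilde O(d^3B^2CH^3/(\epsilon\Delta^2))$ queries. There are $\widetilde O(d^3H/\epsilon)$ rollouts. With probability at least $1-\delta/4$, each has length $\widetilde O(H)$, and each step costs $\widetilde O(AB^2/\Delta^2)$ queries. These bounds sum to $\widetilde O(\Gamma/(\epsilon\Delta^2))$. The total failure probability is at most $\delta/4+\delta/2+\delta/4$.

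Every optimization is an LP in $2d$ variables, after the usual lifting of the $\ell_1$ ball. Each cut has coefficients that are sums of the vectors $\phi(s)/(n_k2^i\tau)$, and a right-hand side that is a multiple of $\beta p$. Encoding lengths therefore stay polynomial across the resolving steps. ∎

## Appendix C. Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Let $I=1+\lfloor\log_4N\rfloor$. For $0\le i<I$, run Algorithm 2 with $\Delta_i=2^{-i}$, $\epsilon_i=4^i/N$ and confidence $\delta/I$. In every run, use tests with the smaller failure level $\kappa'=1/(1920dH^2NI)$, which leaves Appendix B valid. The final policy tries the tests in decreasing order of $i$ and plays the first action that passes.

The query bounds follow from $\epsilon_i\Delta_i^2=1/N$ and $\Delta_i^{-2}\le N$. They do not depend on (2).

Given $(\epsilon,\Delta)$ as in the statement, let $i^*$ be the least index with $\epsilon_{i^*}\ge\epsilon$. Then $\epsilon_{i^*}\le4\epsilon$ and $\Delta_{i^*}\le\Delta$. Every run with $i\ge i^*$ satisfies (2), so (4) holds for all of them.

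At a state with gap at least $\Delta$ and accurate estimates, none of these runs passes a wrong action. The combined policy thus plays $\pi^*$ there whenever $\pi^*$ passes test $i^*$. It deviates with probability at most
$$\frac{\epsilon_{i^*}}{2H}+H\zeta(\Delta)+HI\kappa'\le\frac{3\epsilon}H,$$
so its loss is at most $3\epsilon$. ∎

**Proof of Corollary 2.** We use a classical central point of a convex body; see Belloni and Freund (2008). Write $F_K$ as the projection of a polytope $\{z\in\mathbb R^{2d}:g_i(z)\ge0\text{ for all }i\}$. Let $M_i$ be the maximum of $g_i$ on this polytope.

Any $2d+1$ of the inequalities $g_i(z)\ge M_i/(2d+1)$ hold at the average of the corresponding maximizers. By Helly's theorem, they all hold at some point $\bar z$, which an LP finds. For every $z$ in the polytope, the point $\bar z+(\bar z-z)/(2d)$ also satisfies all the inequalities $g_i\ge0$. The projection $\bar w$ of $\bar z$ therefore satisfies
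$$\bar w=\frac{w^*+2d\,w'}{2d+1}\qquad\text{for some }w'\in F_K .$$

In this run, $\tau=\Delta/(24d)$. By Lemma 1 and the coverage hypothesis, the reference trajectory visits a state with $h_{w'}(s,a)>\tau$ for some $a$ with probability at most $HC\alpha\eta/\tau=\beta\epsilon/(10H)$.

At any other state with gap at least $\Delta$, every $a\ne\pi^*(s)$ satisfies
$$\ell_{\bar w}(s,a)\ge\frac\Delta{2d+1}-3\eta-\tau>4\tau .$$
If the estimates are accurate and $\pi^*(s)$ passes, its estimated slack at $\bar w$ is at most $3\tau$, and its true slack is at most $4\tau$. Both versions of the greedy rule then choose $\pi^*(s)$.

The bound (3) remains valid with regularity defined by the original $\Delta$. Adding $\beta\epsilon/(10H)$ to the left side of (12) still gives at most $\epsilon/H$. ∎

## Appendix D. Proof of Theorem 3

The hard instance contains a lock that is reached with probability of order $\epsilon$. Opening it requires one of $M\approx1+(C-1)/\epsilon$ candidate keys, followed by a password. Failure leads to a trap that $\mu$ does not cover. Under $\mu$ all keys look alike, and checking any one key costs on the order of $1/\Delta^2$ queries.

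Throughout, let $\lambda=1-1/(8n)$ and $H=800n^3$. Note that $\lambda^{2n+2}\ge1/2$.

### D.1. Encoding Costs in Transitions

We specify a finite system by *signed costs* $|\tilde c(s,a)|\le22n^2$ and nonnegative *successor weights* $W(s'\mid s,a)$ of total mass $\bar W(s,a)\le\lambda$. Let $U$ be the unique solution of
$$U(s)=\min_a\Big\{\tilde c(s,a)+\sum_{s'}W(s'\mid s,a)U(s')\Big\}. \tag{13}$$

To obtain an MDP, give these states true cost zero. Add absorbing states $\top$ and $\bot$, each with one action, and with costs $1$ and $0$. Set $P(s'\mid s,a)=W(s'\mid s,a)/\gamma$ and
$$P(\top\mid s,a)=\frac1\gamma\Big(\frac{1-\bar W}2+\frac{\tilde c}H\Big),\qquad P(\bot\mid s,a)=\frac1\gamma\Big(\frac{1-\bar W}2-\frac{1+\tilde c}H\Big).$$
These probabilities sum to one, and the last two are at least $1/(32n)$. Substitution in the Bellman equation gives $V^*=H/2+U$, with the same advantages as in (13).

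Suppose one signed cost changes by at most $14n^2\Delta$ within the allowed range. Bounding the Kullback–Leibler divergence between the two transition laws by their $\chi^2$-divergence gives
$$\mathrm{KL}\le64n\Big(\frac{14n^2\Delta}{\gamma H}\Big)^2\le\frac{\Delta^2}n. \tag{14}$$

### D.2. A Maze with a Quadratic Value Function

The maze with target $x\in\{0,1\}^n$ has states $(y,I)$, where $y\in\{0,1\}^n$ and $I\subseteq[n]$. States with $I=\varnothing$ are called *anchors*. Let $g(k)=k(2n-k)$, and put
$$t=|I|,\qquad b=\#\{i\in I:y_i=x_i\},\qquad r=\#\{i\notin I:y_i\ne x_i\},$$
$$U_x(y,I)=\lambda^{-t}\big(2g(t+r)+g(b)\big)\in[0,6n^2].$$
For each state, $U_x$ is a polynomial of degree at most two in $x$.

A state is *special for $x$* if either $t<3n/4$ and $r=0$, or $t\ge3n/4$ and $b>2t/3$. At a state that is not special, the actions are as follows.

- *Flip $i$*, for $i\notin I$, has cost $0$ and weight $\lambda$ on $(y,I\cup\{i\})$.
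- *Restart* is available when $t\ge3n/4$. It has cost $2\lambda^{-t}g(t)$ and weight $\lambda^{-t}/2$ on the anchor obtained by flipping the coordinates $I$ of $y$.
- *Quit* has cost $7n^2$ and no successor.

A special state has the same actions and weights. There, quitting costs $U_x(y,I)$, and every other action costs $7n^2$ more than listed. All costs lie in $[0,11n^2]$.

**Lemma 4.** *The function $U_x$ solves (13), and all positive advantages are at least $1$. At a special state, quitting is the only optimal action. Moreover, for uniformly random $x$:*

1. *each fixed state is special with probability at most $e^{-n/24}$;*
2. *each fixed action at a fixed anchor has advantage at least $n$ with probability at least $1/2$.*

**Proof.** At a special state, quitting has value $U_x\le6n^2$, and every other action has value at least $7n^2$.

Consider a state that is not special. Flipping $i$ with $y_i\ne x_i$ preserves $t+r$ and $b$, so this action has value $U_x$. Any other flip raises both $t+r$ and $b$ by one. Since $g$ is strictly increasing on $\{0,\dots,n\}$, its value exceeds $U_x$ by at least $1$. Quitting exceeds $U_x$ by at least $n^2$.

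A restart leads to an anchor at Hamming distance $b+r$ from $x$. Its value minus $U_x$ is
$$\lambda^{-t}\big[2g(t)+g(b+r)-2g(t+r)-g(b)\big]=\lambda^{-t}r\,(4t-2b-2n+r).$$
Here $4t-2b\ge8t/3\ge2n$. The difference is therefore zero when $r=0$, and at least $1$ otherwise.

If $r>0$, some flip attains $U_x$. If $r=0$, then $t\ge3n/4$ because the state is not special, and the restart attains $U_x$. This proves (13) and the claims about advantages.

For item 1, the probability is at most $2^{-n/4}$ when $t<3n/4$. Otherwise it is at most $e^{-t/18}\le e^{-n/24}$, by Hoeffding's inequality. For item 2, flipping $i$ at an anchor has advantage at least $g(1)\ge n$ whenever $x_i=y_i$. Quitting has advantage at least $n^2$ whenever $x\ne y$. ∎

Let
$$M=\min\big\{1+\lfloor(C-1)/\epsilon\rfloor,\ \lfloor e^{n/48}\rfloor\big\}.$$
Draw $z_1,\dots,z_M\in\{0,1\}^n$ independently and uniformly. The probability that some maze state is special for at least $67$ of them is at most $4^n(Me^{-n/24})^{67}<1$. Fix a list for which each state is special for at most $66$ indices. Since the anchor $(z,\varnothing)$ is special for $z$, each string also occurs at most $66$ times in the list.

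### D.3. The Family of MDPs

Let $L=\lceil e^n\rceil$, and take a set of $ML$ *contexts*. An instance is determined by:

- an index $j^*\in[M]$, which gives the true key $x=z_{j^*}$;
- a second target $x'\in\{0,1\}^n$;
- a type $\psi(\omega)\in[M]$ for each context $\omega$, with exactly $L$ contexts of each type;
- a password $v_\omega\in\{0,1\}^n$ for each context.

The system has four parts.

1. The *price maze* has target $x$, with all costs multiplied by $2\Delta$.
2. The *trap* is a separate maze with target $x'$.
3. The *initial state* $s_0$ has one action, of cost zero. It spreads weight $\epsilon/2$ uniformly over the lock states $(\omega,\varnothing)$ with $\psi(\omega)=j^*$.
4. The *lock* has states $(\omega,u)$, where $u$ is a bit string of length $t\le2n$. The first $n$ bits of $u$ are its key.

When $t<2n$, each action $a\in\{0,1\}$ appends $a$ to $u$, with weight $\lambda$. It costs $\Delta$ if $t\ge n$, the key equals $z_{\psi(\omega)}$, and $a$ differs from bit $t-n+1$ of $v_\omega$. Otherwise it costs zero.

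A lock state with $t=2n$ is an *exit*. It has one action, which puts weight $1/2$ on the price-maze anchor given by its key. The exit is *safe* if $u=(z_{\psi(\omega)},v_\omega)$, and then its cost is zero. An unsafe exit also spreads weight $1/4$ uniformly over the trap anchors, and has cost $-\bar U/4$. Here $\bar U$ is the average of $U_{x'}$ over anchors, which does not depend on $x'$.

**Values and features.** The solution of (13) is $2\Delta U_x$ in the price maze, $U_{x'}$ in the trap, and zero at $s_0$. In the lock it is
$$U(\omega,u)=2\Delta\lambda^{2n-t}\,g\big(\#\{i\le\min(t,n):u_i\ne x_i\}\big).$$
This holds at exits because the trap's contribution cancels, and then at shorter strings by backward induction. A key bit that differs from $x$ has advantage at least $\Delta$. Each password bit has advantage $0$ or $\Delta$. With Lemma 4, all positive advantages are at least $\Delta$.

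At each state, $V^*$ is thus a fixed polynomial of degree at most two in either $x$ or $x'$, with values in $[0,H]$. Let $\phi(s)$ list its Walsh–Fourier coefficients divided by $H$, with one block for $x$ and one for $x'$. Let $w^*$ list the corresponding characters multiplied by $H$. Then Assumption 2 holds with $\xi=0$, $d=n^2+n+2$ and $B=dH$.

**Gap and coverage.** Choose $\pi^*$ so that, from $s_0$, it writes $x$, then writes $v_\omega$, and quits at the price-maze anchor $(x,\varnothing)$. Every state it visits has gap at least $\Delta$, so $\zeta(\Delta)=0$.

Fix the types and passwords. When $j^*=j$, write the occupancy measure as $\mu^\circ+\mu_j$, where $\mu^\circ$ is its part on $\{s_0,\top,\bot\}$. Along $\pi^*$, the signed costs are zero and the total weights do not depend on $j$. Hence neither $\mu^\circ$ nor the mass $m$ of $\mu_j$ depends on $j$, and
$$m\le\frac{\epsilon(2n+2)}{2H}\le\epsilon .$$
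The states $s_0,\top,\bot$ have one action each, so $\zeta(u)\le\epsilon$ for all finite $u$. Set
$$\mu=\frac{\mu^\circ+\sum_{j=1}^M\mu_j}{1+(M-1)m}.$$
The denominator is at most $C$, so Assumption 3 holds. If $C=1$, then $M=1$ and $\mu=\mu^*$. This proves items 1 and 2 of the theorem.

The measure $\mu$ does not depend on $j^*$ or $x'$. Its lock part is sampled by drawing a uniform context and then a point on that context's safe path. Its remaining part does not depend on the types or passwords.

### D.4. Indistinguishability

Draw all instance parameters independently and uniformly, and fix a planner with budget $N$ as in the theorem. Then $N\le e^{n/48}$ and $N\Delta^2\le2M$. Below, $o(1)$ refers to $n\to\infty$, uniformly in the other parameters and in the planner.

**A forced episode.** Consider an experiment in which the episode moves from $s_0$ to a uniform context of type $j^*$, follows the planner's $2n$ bits without absorption, and then moves to a uniform trap anchor. The planner chooses one more action there. Simulator queries are answered as usual. We extend the planner arbitrarily, within its budget, to histories that cannot occur.

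Let $\mathcal B$ be the event that the episode's exit is unsafe and the last action has advantage at least $n$ in the maze with target $x'$. In the true MDP, the probabilities of continuing along this route through an unsafe exit depend on neither the actions nor the instance. The loss equals $\mathbb E\sum_t\gamma^t\operatorname{adv}(s_t,a_t)$. Its average over instances is therefore at least
$$\frac\epsilon2\cdot\lambda^{2n}\cdot\frac14\cdot n\,\mathbb P(\mathcal B)\ge\frac{\epsilon n}{16}\,\mathbb P(\mathcal B). \tag{15}$$
We bound $\mathbb P(\mathcal B)$ by comparison with three simpler experiments.

**Experiment 1.** Every context drawn from $\mu$ or from $s_0$ is now a uniformly random context that has not appeared before. Those drawn from $s_0$ are called *start contexts* and have type $j^*$. Every other context receives an independent uniform type when it is first drawn or queried. Passwords remain independent and uniform.

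At most $N+1$ contexts appear. Reveal the types in the original experiment only as contexts appear. Each draw repeats a context with probability at most $N/L$, and a new context has a uniform unused label by symmetry. The type of a new non-start context is within total variation distance $O(N/L)$ of uniform. The two experiments therefore differ by $O((N+1)^2/L)=o(1)$ in total variation.

**Experiment 2.** Modify Experiment 1 by answering queries as if no trap state were special and every exit of a start context were unsafe.

Let $\mathcal H$ be the event that the planner queries a trap state that is special for $x'$, or that a query or the episode reaches the safe exit of a start context. Experiments 1 and 2 agree until $\mathcal H$ occurs. They therefore give the same probability to $\mathcal B\setminus\mathcal H$.

**Experiment 3.** Further, answer queries as if no price-maze state were special and all password costs in start contexts were zero.

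The transcript is now independent of $j^*$, of $x'$, and of the passwords of the start contexts. By Lemma 4,
$$\mathbb P_3(\mathcal H)\le(N+1)(e^{-n/24}+2^{-n})=o(1),\qquad \mathbb P_3(\mathcal B\setminus\mathcal H)\ge\tfrac12-o(1).$$

Let $N_j$ count the queries at price-maze states that are special for $z_j$, together with the queries at start-context lock states with key $z_j$. By the choice of the list, $\sum_jN_j\le66N$.

Experiments 2 and 3 differ only at queries counted by $N_{j^*}$. At each such query, the signed cost changes by at most $14n^2\Delta$. Apply the chain rule for KL divergence to the joint law of the hidden variables and the transcript. By (14) and the independence of $j^*$ from the transcript in Experiment 3,
$$\mathrm{KL}(\mathbb P_3\,\|\,\mathbb P_2)\le\frac{\Delta^2}n\,\mathbb E_3N_{j^*}\le\frac{66N\Delta^2}{nM}\le\frac{132}n .$$

Pinsker's inequality and the preceding comparisons give $\mathbb P(\mathcal B)\ge1/2-o(1)$. For sufficiently large $n$, the average loss in (15) exceeds $\epsilon$. Hence the loss exceeds $\epsilon$ on some member of the family. ∎
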